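# Goodness-of-fit for copula densities under strong dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether the copula of $n$ bivariate observations belongs to a given family when Kendall's tau tends to one. The alternatives have Besov smoothness $s\ge 1/2$ and are separated from the null in $L_2$. Both properties are measured on a window of the magnified diagonal band that carries the copula. With known margins, the minimax rate is $n^{-s/(2s+1)}$ however strong the dependence. With unknown margins, we determine the rate up to a factor $n^{o(1)}$ whenever $m=n(1-\tau)$ grows like a power of $n$. As $m$ decreases, it takes up to four successive forms:
$$n^{-s/(2s+1)},\qquad m^{-s/2},\qquad (nm^2)^{-s/(4s+3)},\qquad (nm^3)^{-s/(4s+4)}.$$
They are attained by a rank test that does not use $s$, and the lower bounds hold for all tests. The results cover the Gaussian, Student, Clayton, Gumbel and Frank families.

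## 1. Introduction

By Sklar's theorem [15], a bivariate law with continuous margins $F_1,F_2$ can be written in exactly one way as $C(F_1,F_2)$, where the copula $C$ describes the dependence. The margins are rarely known, so inference on $C$ rests on the ranks. In practice $C$ is taken from a family such as the Gaussian, Student, Clayton, Gumbel or Frank family, and this choice has to be tested. Each of these families approaches perfect dependence as Kendall's tau, denoted by $\tau$, increases to one.

Many tests are available; see the reviews [5, 7]. Most use the empirical copula. Others use kernel estimates [4], distribution-free transforms [3] or pattern counts [2]. In these works the null copula is fixed as $n$ grows, and so is the strength of its dependence.

The minimax approach [9, 16] asks for the smallest distance at which a smooth alternative can be detected. Gayraud and Tribouley [6] brought it to copulas. For bounded densities of smoothness $s\ge1/2$ they obtain the rate $n^{-s/(2s+1)}$, with an iterated logarithm for adaptation. This is the rate of the density model, so in their setting unknown margins cost nothing.

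Their simulations raise a question that their theorem does not address. The advantage of their test shrinks as $\tau$ grows, and at $\tau=0.75$ it always rejects a true Clayton null. Is strong dependence an obstacle for one procedure, or for all of them?

With known margins it is no obstacle, since a neighbourhood of the diagonal can be magnified. With unknown margins something is eventually lost, because the two rankings end up being identical. Singh and Póczos [14] give a negative result of this kind for estimating mutual information. Hoff, Niu and Wellner [8] compute the information in the ranks at a fixed Gaussian copula. We know of no result that says when the loss starts or how large it is.

We answer both questions. The relevant quantity is $m\asymp n(1-\tau)$, the typical difference between the two ranks of an observation. This difference locates the observation across the band with relative error $m^{-1/2}$. One might therefore expect the rate to be $\max(n^{-s/(2s+1)},m^{-s/2})$.

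The true rate can be much faster. Neighbouring observations have nearly the same rank error, so pairs of observations reveal finer structure than single ones. Under the strongest dependence, ranks detect oscillations whose period is shorter than the spacing between consecutive order statistics. The exponent stays above $s/(4s+4)$, however small the power of $n$ at which $m$ grows.

The main difficulty is the lower bound. Outside the classical zone, the hardest alternatives are easy to detect with known margins, so the usual likelihood ratio calculation gives nothing. We combine the Poisson chaos expansion of a rank test with its invariance under increasing maps. This shows that the test responds to a fast oscillation only through groups of observations in which every member has a close neighbour in each coordinate. We then count these groups.

Several tools are borrowed: generalized jackknife weights [13], Ingster's random perturbations [9], Poisson calculus [11], integration by parts on configuration spaces [1], and the Ramsey argument for order invariance [12].

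Section 2 describes the setting, Section 3 the procedures and Section 4 the minimax problem. The main results are in Section 5. They are applied to the usual families in Section 6 and discussed in Section 7. Sections 8 and 9 prove the upper and lower bounds, and the appendices prove the supporting lemmas.

## 2. Setting

### 2.1 The profile of a copula density

Let $w=w_n\to0$ and $m=nw$, and assume that
$$\log m/\log n\longrightarrow\mu\in(0,1].$$
In the examples, $w\asymp1-\tau$. If $(U,V)$ has copula density $c$, the **profile** of $c$ is the density of $(U,(V-U)/w)$:
$$g(u,t)=w\,c(u,u+wt).$$

Fix nondegenerate compact rectangles $W,W'\subset(0,1)\times\mathbb R$, with $W$ in the interior of $W'$. Fix a smooth function $\chi$ that equals one on $W$ and is supported in the interior of $W'$. Let $\mathcal E(M)$ be the set of copula densities such that $g\le M$ on $W'$ and
$$\sup_{0<a<1}E\big[|U-V|\,\mathbf 1\{U\wedge V\le a\le U\vee V\}\big]\le Mw^2.\tag{1}$$
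Condition (1) is a local form of $E(U-V)^2\le Mw^2$. The density may be unbounded outside the window $W'$.

We also use the coordinates $z=(x,y)=(nu,nv)$, and identify a function of $z$ with a function of $(u,t)=(x/n,(y-x)/m)$. Inner products, $L_2$-norms and $C^k$-norms refer to $(u,t)$. Thus $\langle h,h'\rangle=(nm)^{-1}\int hh'\,dz$.

Constants $C$ may change from line to line. We write $a\lesssim b$ for $a\le C(\log n)^Cb$.

### 2.2 Besov balls

Let $s\ge1/2$ and $2\le p\le\infty$. We write $g\in b_{s,p}(M)$ if $g$ agrees on $W'$ with a function of norm at most $M$ in $B^s_{p,\infty}(\mathbb R^2)$. Only two standard properties are needed. First, with $\mathcal F$ the Fourier transform,
$$\int_{|\omega|>K}|\mathcal F(\chi g)|^2\le CK^{-2s}\qquad(K\ge1).\tag{2}$$
Second, suppose a function is supported in $W$ and its derivatives of each order $k\le\lfloor s\rfloor+1$ are $O(K^{k-s})$. Then its Besov norm is bounded.

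### 2.3 Poisson samples

Constant factors in the sample size do not affect our results, so we work with Poisson samples. In the $z$ coordinates, such a sample $\eta$ has intensity $\lambda=g/m$ on $[0,n]^2$. Both margins of $\lambda$ are Lebesgue measure.

For a functional $\Phi$ and an integrable intensity $\lambda$, put
$$\nabla_z\Phi=\Phi(\eta\cup z)-\Phi(\eta),\qquad \Phi_k^\lambda=E_\lambda\nabla_{z_1}\cdots\nabla_{z_k}\Phi,\qquad[\Phi_k^\lambda,h]=\int\Phi_k^\lambda\,h\,dz_1\cdots dz_k.$$
We use the following facts [11, Chapters 4, 12, 18 and 19].

- **Mecke's formula.** Summing over tuples of distinct points,
$$E\Big[\Phi\sum_{\mathbf z}h(\mathbf z)\Big]=\int E\Phi(\eta\cup\mathbf z)\,h(\mathbf z)\,\lambda^{\otimes k}(\mathbf z)\,d\mathbf z.$$
- **Poincaré's inequality.** For square-integrable $\Phi$,
$$\operatorname{Var}\Phi\le E\int|\nabla_z\Phi|^2\lambda(z)\,dz=E\sum_{z\in\eta}|\Phi(\eta)-\Phi(\eta\setminus z)|^2.$$
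- **Perturbation and duality.** For bounded $\Phi$, integrable $f\ge-\lambda$ and $h/\lambda^{\otimes k}\in L_2(\lambda^{\otimes k})$,
$$E_{\lambda+f}\Phi=\sum_{k\ge0}\frac{[\Phi_k^\lambda,f^{\otimes k}]}{k!},\qquad[\Phi_k^\lambda,h]=E_\lambda\big[\Phi\,I_k(h/\lambda^{\otimes k})\big].\tag{3}$$

The multiple integrals $I_k$ of different orders are orthogonal. Moreover, $E[I_k(h)\overline{I_k(h')}]$ is $k!$ times the $L_2(\lambda^{\otimes k})$ inner product of the symmetrizations of $h$ and $h'$.

## 3. Statistical Procedures

Fix a small $\delta>0$ and an integer $r\ge10/\delta$. We split the data into a bounded number of independent Poisson samples. The points $z$ are not observed, but every statistic below depends only on their ranks in the pooled sample.

### 3.1 Procedures to estimate linear functionals

A **frame** consists of $r$ samples, the $j$th having intensity $j\lambda$. Let $j\hat x^{(j)}$ count the abscissas of the $j$th sample that are at most $x$. Define $\hat y^{(j)}$ likewise, and put $\hat z^{(j)}=(\hat x^{(j)},\hat y^{(j)})$.

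Let the weights $a_j$ solve the Vandermonde system $\sum_{j=1}^ra_jj^{-i}=\mathbf 1\{i=0\}$, $0\le i<r$. For a function $\phi$, set
$$\hat\phi(z)=\sum_{j=1}^ra_j\,\phi(\hat z^{(j)}).$$
From a frame and a further sample $\eta$, form the signed measure
$$\nu(h)=\frac1n\sum_{z\in\eta}\hat\chi(z)h(z),$$
which estimates $\langle\chi g,h\rangle$. Let $\nu'$ be an independent copy of $\nu$.

### 3.2 Test procedures

Consider first a single null profile $g_0$, and put $G_0=\chi g_0$. Let $K$ run over the numbers $n^{j\delta}$, $j\ge1$, that do not exceed $\min(n^{1/2-\delta},mn^{-2\delta})$. Put $K_0=\min(K,m^{1/2}n^{-\delta})$, so that $K_0\le K\le K_0^2$.

**Low frequencies.** Let $\varphi$ be a smooth probability density supported in $[-1,1]$. For $a=(a_1,a_2)\in W'$ put
$$\psi_a(u,t)=KK_0\,\varphi(K(a_1-u))\,\varphi(K_0(a_2-t)).$$
Using one new frame for all the $\hat\psi_a$, define
$$T_{1,K}=\int_{W'}\big(\nu(\hat\psi_a)-\langle\psi_a,G_0\rangle\big)\big(\nu'(\hat\psi_a)-\langle\psi_a,G_0\rangle\big)\,da.$$

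**Pair statistics.** Let $N_1$ be the counting function of the abscissas of a new sample, and $N_2$ that of the ordinates of another. They are independent unit-rate Poisson processes under every copula. Put $\tilde z=(N_1(x),N_2(y))$.

The two kernels $k$ below have means of the form $Ek(z,z')=\bar k(z-z')$. With $*$ denoting convolution in $z$, set
$$T(k)=nm\iint k\,d\nu\,d\nu'-\frac2n\sum_{z\in\eta}\hat\phi(z)+\langle G_0,\bar k*G_0\rangle,\qquad\phi=\chi\cdot(\bar k*G_0).$$

The first kernel is used only when $K>K_0$. Let $b_0=\lfloor m/K_0\rfloor$ and $b_1=\lfloor m/K\rfloor$. Let $L_i$ be the largest multiple of $b_i$ not exceeding $\min(b_i^2n^{-\delta},n/K)$. Define two staircases and their contrast by
$$S_i=\bigcup_{0\le j<L_i/b_i}[jb_i,(j+1)b_i)^2,\qquad\sigma=\frac{\mathbf 1_{S_1}}{L_1b_1}-\frac{\mathbf 1_{S_0}}{L_0b_0}.$$
Then put
$$T_{2,K}=T(k_2),\qquad k_2(z,z')=\sum_{a\in\mathbb Z^2}\sigma(\tilde z-a)\,\sigma(\tilde z'-a).$$

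The second kernel counts concordant pairs that neither $N_1$ nor $N_2$ separates:
$$T_3=T(k_3),\qquad k_3(z,z')=\mathbf 1\{\tilde z=\tilde z',\ (x-x')(y-y')>0\}.$$

**Decision.** Put
$$\theta_1=\frac Kn,\qquad\theta_2=\frac Kn+\Big(\frac{K^3}{nm^2}\Big)^{1/2},\qquad\theta_3=\Big(\frac mn\Big)^{1/2}.$$
The test $D(g_0)$ rejects if some statistic of type $i$ exceeds $n^{7\delta}\theta_i$.

For a composite null, take a minimal $1/n$-net of its profiles in $L_2(W')$. Divide the data into $\lfloor n^\delta\rfloor$ equal groups, and apply $D(g_0)$ to each group with the group's sample size. The final test $D_n^\star$ rejects if every $g_0$ in the net is rejected by a majority of the groups.

## 4. Minimax Theory

Let $\mathcal C_n$ be a family of copula densities and $\mathcal G_n$ the set of their profiles. We test $H_0:c\in\mathcal C_n$ against $H_1:c\in\Gamma(v)$, where
$$\Gamma(v)=\Big\{c\in\mathcal E(M):\ g\in b_{s,p}(M),\ \inf_{g_0\in\mathcal G_n}\|g-g_0\|_{L_2(W)}\ge v\Big\}.$$
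When $g_0$ is bounded above and below on $W$, this distance is equivalent to the Hellinger distance between the two copula densities restricted to the corresponding band.

The risk of a possibly randomized test $D$ is
$$R_n(D,v)=\sup_{c\in\mathcal C_n}P(D=1)+\sup_{c\in\Gamma(v)}P(D=0),$$
where both suprema also run over all continuous margins.

**Definition.** The **minimax exponent** is the number $e$ such that, for every $\varepsilon>0$,
$$\inf_DR_n(D,n^{-e-\varepsilon})\to1\qquad\text{and}\qquad\inf_DR_n(D,n^{-e+\varepsilon})\to0.$$
It is attained **adaptively** if the second limit is achieved by tests that do not depend on $(s,p,M)$, for $s$ in any given bounded range.

## 5. Main results

Define
$$\kappa=\kappa(s,\mu)=\min\left\{\frac1{2s+1},\ \max\left[\frac\mu2,\ \min\Big(\frac{1+2\mu}{4s+3},\frac{1+3\mu}{4s+4}\Big)\right]\right\}.$$
The null need not be parametric. We assume the following.

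- **A0.** $\mathcal C_n\subset\mathcal E(M_0)$ for some $M_0$. For every $k$, the profiles in $\mathcal G_n$ are bounded in $C^k(W')$, uniformly in $n$.

### 5.1 Lower Bound

Let $I$ be the projection of $W$ on the $u$-axis. The lower bound needs one well-behaved member of the null.

- **AInf.** Some $c_0\in\mathcal C_n$ is positive and smooth on $(0,1)^2$, has profile at least $1/C$ on $W$, and satisfies $wc_0\le C$ whenever $u\in I$ or $v\in I$. For $i+j\ge1$,
$$|\partial_u^i\partial_v^j\log c_0|\le C_{ij}\,w^{-i-j}\big(1+|\log(wc_0)|\big)^{C_{ij}}$$
wherever each differentiated variable lies in $I$. The constants do not depend on $n$.

**Theorem 1.** *Assume A0 and AInf. Let $s\ge1/2$ and $2\le p\le\infty$, and let $M$ be large enough. For every $\varepsilon>0$,*
$$\inf_DR_n(D,n^{-s\kappa-\varepsilon})\longrightarrow1.$$

### 5.2 Upper Bound

**Theorem 2.** *Assume A0, and let $\varepsilon>0$ and $\bar s\ge1/2$. If $\delta$ is small enough, then for all $s\in[1/2,\bar s]$, $2\le p\le\infty$ and $M>0$,*
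$$R_n(D_n^\star,n^{-s\kappa+\varepsilon})\longrightarrow0.$$

### 5.3 Optimality

**Theorem 3.** *Under the assumptions of Theorem 1, the minimax exponent is $s\kappa(s,\mu)$, and it is attained adaptively. Up to a factor $n^{o(1)}$, the rate is as follows.*

| Zone | Range of $\mu$ | Rate |
|---|---|---|
| I | $\mu\ge\frac{\min(2,\,s+1)}{2s+1}$ | $n^{-s/(2s+1)}$ |
| II (for $s>1$) | $\frac2{4s-1}\le\mu\le\frac2{2s+1}$ | $m^{-s/2}$ |
| III | $\frac1{4s+1}\le\mu\le\min\big(\frac2{4s-1},\frac{s+1}{2s+1}\big)$ | $(nm^2)^{-s/(4s+3)}$ |
| IV | $\mu\le\frac1{4s+1}$ | $(nm^3)^{-s/(4s+4)}$ |

*If the margins are known, the exponent is $s/(2s+1)$ for every $\mu$.*

The first part follows from Theorems 1 and 2. The last statement is proved in Sections 8.3 and 9.2.

## 6. The usual families

**Proposition 1.** *Fix $B>1$. Let $\mathcal C_n$ be any nonempty set of Gaussian, Student, Clayton, Gumbel or Frank copulas with $w/B\le1-\tau\le Bw$. The Student copulas have a fixed number of degrees of freedom greater than one. Then A0 and AInf hold for every choice of $W$ and $W'$.*

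The proof is in Appendix C. The five families in the simulations of [6] therefore share the same exponent, although their tails differ and four of them have unbounded densities.

For example, take $s=2$. Unknown margins leave the exponent unchanged down to $1-\tau=n^{-3/5}$. Further transitions occur at $n^{-5/7}$ and $n^{-8/9}$. The exponent falls from $2/5$ towards $1/6$ as $1-\tau$ approaches $1/n$.

## 7. Discussion

Under strong dependence, the condition $s\ge1/2$ no longer makes unknown margins harmless. They leave the exponent unchanged for all $s\ge1/2$ exactly when $\mu\ge3/4$, that is, when $1-\tau\ge n^{-1/4+o(1)}$. For every $s$, they cost a power of $n$ once $\mu$ is small enough.

The design of [6], with $n=2048$ and $\tau\le0.75$, lies nominally on the harmless side. This suggests that the failures observed there come from the procedure, though an asymptotic theorem cannot settle that.

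The results have limits. They identify exponents and not logarithmic factors, and the order of $w$ is treated as known. Separation is measured on a window, which can carry an arbitrarily large share of the mass but excludes the corners. The case $m\le n^{o(1)}$ is not covered. Finally, the repeated sample splitting is designed for the proof, and we make no claim about small samples.

## 8. Proof of Theorem 2

### 8.1 Expansion of the statistics

Fix $g_0\in\mathcal G_n$ and $c\in\mathcal E(M\vee M_0)$. All bounds are uniform in both. Put $G=\chi g$ and $F=G-G_0$.

Appendix A defines an event $\Omega$ on which all the counting functions are regular. Its complement has probability smaller than every power of $1/n$. The next three lemmas are proved there.

**Lemma 1.** *Let $\phi$ be smooth and supported in $\operatorname{supp}\chi$. On $\Omega$, $\hat\phi$ vanishes outside $W'$. For bounded $h$ on $W'$, the variable $n^{-1}\sum_{z\in\eta\cap W'}\hat\phi(z)h(z)$ has mean $\langle\phi g,h\rangle+O(n^{-10}\|\phi\|_{C^{r+1}}\|h\|)$ and variance at most $C\|\phi\|_{C^1}^2\|h\|^2/n$.*

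We may therefore discard the points of $\eta$ outside $W'$. We also omit the bias, which is far below every $\theta_i$. Then $\nu-G$ and $\nu'-G$ are independent and centred, with covariance operators bounded by $C/n$.

Let $\mathcal Kh(z)=\int k(z,z')h(z')\,dz'$ act on $L_2(W')$. Conditionally on a symmetric kernel $k$, we obtain
$$nm\iint k\,d\nu\,d\nu'=\langle G,\mathcal KG\rangle+O_P\Big(\frac{\|\mathcal K\|_{HS}}n+\frac{\|\mathcal KG\|}{\sqrt n}\Big).\tag{4}$$

Define $\Pi h(a)=\langle\psi_a,h\rangle$ and $\mathcal Ah(a)=\langle\hat\psi_a,h\rangle$, as operators on $L_2(W')$.

**Lemma 2.** *On $\Omega$, $\|\mathcal A-\Pi\|\lesssim n^{-\delta}$ and $\|\mathcal A\|_{HS}\le CK$. Moreover, $E\|(\mathcal A-\Pi)G_0\|^2\lesssim K/n$.*

When $K>K_0$, define
$$\Sigma h(z)=\int\sigma(z'-z)h(z')\,dz',\qquad\mathcal Bh(a)=\int\sigma(\tilde z-a)h(z)\,dz\quad(a\in\mathbb Z^2).$$
Give each point of $\mathbb Z^2$ mass $(nm)^{-1}$. The operator with kernel $k_2$ is then $\mathcal B^*\mathcal B$. Put $\beta=n^{2\delta}L_1^{-1/2}$.

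**Lemma 3.** *On $\Omega$, for $h$ supported in $W'$,*
$$\|\mathcal Bh\|\le C\|h\|,\qquad\|\mathcal Bh\|+\|\mathcal Bh\|_\infty\lesssim\beta\|h\|_{C^1},\qquad\|\Sigma h\|\lesssim\|\mathcal Bh\|+n^{-\delta/2}\|h\|.$$
*Moreover,*
$$\operatorname{Var}\langle\mathcal BG_0,\mathcal B(G_0+2F)\rangle\lesssim n^\delta\frac mn\,\beta^2(\beta+\|F\|)^2.$$

We now show that
$$\begin{aligned}
T_{1,K}&=\|\mathcal AF\|^2+O_P\big(n^{6\delta}\theta_1+n^{3\delta}\theta_1^{1/2}\|F\|\big),\\
T_{2,K}&=\|\mathcal BF\|^2+O_P\big(n^{6\delta}\theta_2+n^{3\delta}\theta_2^{1/2}\|F\|\big),\\
T_3&=\langle F,\bar k_3*F\rangle+O_P(n^{6\delta}\theta_3).
\end{aligned}\tag{5}$$

*First statistic.* Given its frame, $T_{1,K}$ has mean $\|Y\|^2$, where $Y=\mathcal AF+(\mathcal A-\Pi)G_0$. On $\Omega$, its conditional variance is $O(K^2/n^2+\|Y\|^2/n)$. Lemma 2 gives the first line of (5).

*Second statistic.* Put $\vartheta=(m/(nL_1b_1))^{1/2}$, so that $\vartheta\le Cn^{\delta/2}\theta_2$. On $\Omega$, the operator $\mathcal K=\mathcal B^*\mathcal B$ has bounded norm. Its trace is at most $Cnm\sum_a\sigma(a)^2\le Cn^2\vartheta^2$. Up to logarithms, the error in (4) is thus $\vartheta+(\beta+\|F\|)/\sqrt n$.

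Convolution commutes with derivatives, and $\bar k_2*h=E\,\mathcal B^*\mathcal Bh$. Since $\sum_a|\sigma(a)|\le2$, Lemma 3 gives $\|\phi\|_{C^{r+1}}\lesssim\beta$. By Lemma 1, the linear part of $T(k_2)$ has error $\lesssim\beta/\sqrt n$. Apart from these two errors,
$$T_{2,K}=\|\mathcal BF\|^2+\langle G_0+2F,(\mathcal K-E\mathcal K)G_0\rangle.$$
Lemma 3 bounds the last term. The second line of (5) follows, because $b_1\le\min(L_1,m)$ implies
$$\beta/\sqrt n\le n^{2\delta}\vartheta,\qquad(m/n)\beta^2\le(m/n)^{1/2}\beta^2\le n^{4\delta}\vartheta.$$

*Third statistic.* On $\Omega$, the cells $\{\tilde z=a\}$ have sides $\lesssim1$. Hence $\|\mathcal K\|\lesssim1$ and $\|\mathcal K\|_{HS}^2\lesssim nm$. The linear part has error $O_P(n^{-1/2})$.

Split the integral $\langle G,\mathcal KG\rangle$ into $O(n/m)$ pieces, in each of which $x$ ranges over an interval of length $m$. Multiply each piece by the indicator that the regularity bounds hold within distance $Cm$ of its interval. Each piece is then $\lesssim m/n$ and is independent of all but boundedly many others. Their sum has variance $\lesssim m/n$. With (4), this proves the third line of (5).

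### 8.2 First type error

Suppose that $\|g-g_0\|_{L_2(W')}\le1/n$. The leading terms in (5) are then $O(n^{-2})$ on $\Omega$. There are boundedly many statistics, so $P(D(g_0)=1)\to0$.

### 8.3 Second type error

Suppose that $g\in b_{s,p}(M)$ and $\|F\|\ge n^{-s\kappa+\varepsilon}$. Take $\delta\le\varepsilon/(10\bar s)$ and $5\delta<\min(\mu,\kappa(\bar s,\mu))$.

**Case $\kappa\le\mu$.** Choose $K$ in the grid with $n^{\kappa-4\delta}\le K\le n^{\kappa-3\delta}$. By (2) and A0, all but a vanishing fraction of $\|F\|^2$ is carried by the frequencies $|\omega|\le Kn^{-\delta}$. On this set, the Fourier multiplier of $\Pi$ is $\mathcal F\varphi(\omega_2/K_0)+o(1)$.

If $K=K_0$, it follows that $\|\mathcal AF\|\ge\|F\|/2$ on $\Omega$.

Suppose that $K>K_0$. Under the uniform law on $S_i$, we have $|u|\le1/K$, and $t$ is triangular on $[-b_i/m,b_i/m]$. On the same frequencies, the multiplier of $\Sigma$ is therefore
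$$1-\operatorname{sinc}^2(\omega_2b_0/2m)+o(1).$$
The sum of the squared moduli of the two multipliers is bounded away from zero. By Lemmas 2 and 3, $\|F\|\lesssim\|\mathcal AF\|+\|\mathcal BF\|$ on $\Omega$.

We always have $\theta_1\le n^{-2s\kappa}$. If $K>K_0$, then $\kappa>\mu/2$. This forces $(4s+3)\kappa\le1+2\mu$, and so $\theta_2\le2n^{-2s\kappa}$. Thus $\|F\|^2\ge n^{9\delta}\theta_i$ for the statistics in use, and by (5) one of them rejects with probability tending to one.

**Case $\kappa>\mu$.** Here $(4s+4)\kappa=1+3\mu$. We have $\bar k_3(x,y)=e^{-|x|-|y|}\mathbf 1\{xy>0\}$, whose multiplier is
$$\frac{2(1-\xi_1\xi_2)}{(1+\xi_1^2)(1+\xi_2^2)},\qquad\xi_1=\frac{\omega_1}n-\frac{\omega_2}m,\quad\xi_2=\frac{\omega_2}m.$$
It is bounded by 2 in modulus, and it is negative only if $|\omega_1|>2n$. If $|\omega_1|\le n$, then $|\xi_1+\xi_2|\le1$, so the multiplier is at least $(1+\xi_1^2)^{-1}$. Applying (2) at the frequencies $n^\kappa$ and $n$ gives
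$$\langle F,\bar k_3*F\rangle\ge n^{2\mu-2\kappa-o(1)}\|F\|^2-Cn^{-2s}\ge n^{2\varepsilon-o(1)}\theta_3.$$
Hence $T_3$ rejects with probability tending to one.

**Composite null.** A bounded subset of $C^k(W')$ has a $1/n$-net of log-cardinality $O(n^{2/k})$ [10]. By A0, our net has log-cardinality $o(n^\delta)$. In the situations treated above, a majority vote errs with probability at most $\exp(-n^\delta/C)$.

Under $H_0$, some net point lies within $1/n$ of the true profile, and it is accepted. Under $H_1$, a union bound shows that all net points are rejected. The groups have size of order $n^{1-\delta}$, which replaces $s\kappa$ by
$$(1-\delta)\,s\,\kappa\Big(s,\frac{\mu-\delta}{1-\delta}\Big).$$
This tends to $s\kappa$ as $\delta\to0$, uniformly in $s\le\bar s$. Using $\varepsilon/2$ in the argument above proves Theorem 2. ∎

With known margins, take $\hat z^{(j)}=z$ and $K_0=K=n^{1/(2s+1)-3\delta}$, and use only $T_{1,K}$. Then $\mathcal A=\Pi$, and the same proof gives the exponent $s/(2s+1)$.

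## 9. Proof of Theorem 1

### 9.1 Reduction to ranks and choice of the alternatives

**Lemma 4.** *Given a test, finitely many copula densities and $\alpha>0$, there are continuous margins and a randomized rank test with the following property. Under each of these copulas, the rejection probabilities of the two tests differ by at most $\alpha$.*

The proof is in Appendix B. By this lemma and Poissonization, it is enough to consider functionals $\Phi(\eta)\in[0,1]$ that are invariant under increasing maps of each coordinate. We seek a finitely supported prior on the alternative that changes $E\Phi$ by $o(1)$, uniformly in $\Phi$.

Let $g_0$ and $\lambda_0$ be the profile and intensity of the density in AInf. Take a small $\delta\in(0,\varepsilon/s)$ and put
$$K=n^{\kappa+\delta},\qquad\rho=K^{-s},\qquad b=m/K.$$
The alternatives have intensity $\lambda_0+f$, where
$$f=\frac{\rho b^2}m\,\partial_x\partial_yH,\qquad\text{that is,}\qquad mf=\rho K^{-2}(w\partial_u\partial_t-\partial_t^2)H,$$
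and $H$ is smooth and supported in $W$. Both margins of $f$ vanish. We use two forms of $H$.

In zone I,
$$H=\sum_a\pm\,\psi(Ku-a_1)\,\psi(Kt-a_2).\tag{6}$$
The sum runs over the squares of the grid of mesh $1/K$ contained in $W$. The function $\psi\ne0$ is smooth, is supported in $(0,1)$, and has $\lfloor s\rfloor+1$ vanishing moments.

In the other zones, cut $nI$ into $J$ equal intervals $I_j$, where $J\le\min(K,1/(C_1w))$ and $C_1$ is a large constant. Take
$$H=\sum_{j\le J}H_j(u,t)\cos\big(\xi_j(y-x)\big),\qquad1/b\le\xi_j\le2/b.\tag{7}$$
The $H_j$ are copies of one nonzero bump, rescaled in $u$ so that $x$ lies in the middle third of $I_j$ on $\operatorname{supp}H_j$. By the choice of $C_1$, the $m$-neighbourhood of $\operatorname{supp}H_j$ lies in $I_j\times I_j$. Write $f=\sum_jf_{j,\xi_j}$.

In both cases, the derivatives of $mf$ of order $k$ in $(u,t)$ are $O(\rho K^k)$, and $\|mf\|\asymp\rho$. Integration by parts in $t$ gives
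$$\sup_{g_1\in\mathcal G_n}|\langle mf,g_1-g_0\rangle|\le C\rho K^{-\lfloor s\rfloor-1}=o(\rho^2).$$
Hence $g_0+mf$ is at distance at least $\rho/C$ from $\mathcal G_n$. Its Besov norm is bounded, and its copula density lies between $c_0/2$ and $2c_0$. It therefore belongs to $\Gamma(n^{-s\kappa-\varepsilon})$ when $M$ and $n$ are large.

### 9.2 Zone I

Take independent uniform signs in (6), and let $f_a$ be the perturbation on square $a$. The likelihood ratio of the mixture has second moment
$$\prod_a\cosh\Big(\int f_a^2/\lambda_0\,dz\Big)\le\exp(Cn^2\rho^4K^{-2}).$$
This tends to one for $K=n^{1/(2s+1)+\delta}$. The argument does not use ranks, so it also gives the lower bound with known margins, for every $\mu$.

### 9.3 Reduction to closed kernels

Replace $\lambda_0$ by $q=\lambda_0+n^{-3}$ on $[0,n]^2$. This changes all the laws by at most $1/n$ in total variation. Let $\ell$ satisfy, for some $\gamma>0$,
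$$1\le\ell\le mn^{-\gamma},\qquad b^2/\ell+\rho^2\ell\le n^{-\gamma}.\tag{8}$$

Call a derivative in the $z$ coordinates **admissible** where every differentiated coordinate lies in $nI$. By AInf, an admissible derivative of $\lambda_0$ of order $k$ is at most $Cm^{-k}\lambda_0(1+|\log m\lambda_0|)^C$, which is $\lesssim m^{-k}q$. For admissible derivatives of order $|\alpha|\ge1$, it follows that
$$|\partial^\alpha\log q|\lesssim m^{-|\alpha|},\qquad\text{and so}\qquad|\partial^\alpha\log q|\le C_\alpha\ell^{-|\alpha|}.\tag{9}$$

Fix $j$ and $\xi$, and write $f=f_{j,\xi}$. A **kernel** with $k$ *charged* and $k'$ *neutral* points is a function of $N=k+k'$ points of the form
$$h=A(z_1,\dots,z_N)\prod_{i\text{ charged}}e^{\pm\mathrm i\xi(y_i-x_i)}\prod_{i\le N}q(z_i),$$
with one sign for each charged point, and with the following properties.

- On the support of $A$, the charged points lie in $\operatorname{supp}H_j$. Each neutral point has its abscissa or its ordinate within $\ell$ of that of a charged point.
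- The function $A$ and its admissible derivatives satisfy $|\partial^\alpha A|\le C_\alpha\rho^k(b/\ell)^{k'}\ell^{-|\alpha|}$.

Join two charged points by an $x$-edge if their abscissas differ by at most $2\ell$, and define $y$-edges likewise. A configuration is **closed** if every charged point has an edge of each kind. A kernel is closed if all configurations in its support are closed.

Let $X_j$ be the set of points with at least one coordinate in $I_j$.

**Lemma 5.** *Assume (8), and let $\lambda=q+\theta f$ on $X_j$, with $0\le\theta\le1$. For each fixed $k\ge1$,*
$$[\Phi_k^\lambda,f^{\otimes k}]=\sum_h[\Phi_{N(h)}^\lambda,h]+O(n^{-2}).$$
*The sum runs over boundedly many closed kernels, each with at least $\max(k,2)$ charged points. These kernels depend neither on $\Phi$ nor on the values of $\lambda$ outside $X_j$. If $k=1$, their graphs are connected. All constants are uniform in $\theta,j,\xi$ and $\Phi$.*

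This lemma is proved in Appendix B.

Closed configurations are rare. Consider a connected one with $k$ charged points. Its $x$-edges form $k_x\le k/2$ clusters and its $y$-edges form $k_y\le k/2$ clusters. All its coordinates lie within $Cm$ of each other. Since $q\le C/m$ at the charged points, the $q^{\otimes k}$-measure of such configurations is at most
$$Cm^{-k}\,\frac nJ\,m^{k_x+k_y-1}\,\ell^{2k-k_x-k_y}\le C\frac n{Jm}\,\ell^k.\tag{10}$$
A general closed graph has at most $k/2$ components. Each neutral point multiplies the measure by at most $C\ell$, and $b^2/\ell\le1$. So a closed kernel with $k$ charged points satisfies
$$\int\frac{|h|^2}{\lambda^{\otimes N}}\le C\Lambda^k,\qquad\Lambda=\rho^2\ell\Big(\frac n{Jm}\Big)^{1/2}.\tag{11}$$

### 9.4 Zones II and III

Suppose that $\kappa<\min(\mu,1/(2s+1))$. Then $\kappa\ge\mu/2$ and $(4s+3)\kappa\ge1+2\mu$. Take $\delta<\mu-\kappa$, so that $1\le b\le K$, and put
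$$\ell=b^2n^{\delta/2},\qquad J=\big\lfloor\min(K,1/(C_1w))\big\rfloor.$$
Then $\ell\le mn^{-\delta}$ and
$$J\Lambda^2/b=nm^2K^{-4s-3}n^\delta\le n^{-3\delta}.\tag{12}$$

We also have $\Lambda\le n^{-\delta}$. If $J=\lfloor K\rfloor$, this follows from (12) and $b\le K$. Otherwise $\Lambda\le Cm^2K^{-2s-2}n^{\delta/2}$, and it follows from $2\mu\le(4s+3)\kappa-1\le(2s+2)\kappa$. Since $\rho^2\ell\le\Lambda$, condition (8) holds.

For the prior, draw the $\xi_j$ independently and uniformly from
$$\Xi=\{b^{-1}+ib^{-2}:\ i=0,\dots,\lfloor b\rfloor\}.$$

Let $\lambda=q$ on $X_j$. Apply Taylor's formula to $\theta\mapsto E_{\lambda+\theta f_{j,\xi}}\Phi$, whose derivatives are given by (3). By Lemma 5, (3) and (11), the remainder of order $k$ is $O(\Lambda^{k/2}+n^{-2})$. This is $O(n^{-2})$ for a large fixed $k$. Applying Lemma 5 to the other terms gives
$$E_{\lambda+f_{j,\xi}}\Phi-E_\lambda\Phi=E_\lambda[\Phi\,Q_{j,\xi}]+O(n^{-2}),\qquad E|Q_{j,\xi}|^2\le C\Lambda^2.\tag{13}$$
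Here $Q_{j,\xi}$ is a sum of boundedly many integrals $I_N(h/q^{\otimes N})$ with $h$ closed.

For $\xi\ne\xi'$, the covariance of $Q_{j,\xi}$ and $Q_{j,\xi'}$ is a finite sum of integrals $\int h\bar h'/q^{\otimes N}$, with the variables of $h'$ permuted. Consider the abscissa of a charged point of $h$. In this variable the integrand has frequency $\pm\xi$ or $\pm\xi\pm\xi'$, of modulus at least $b^{-2}=n^{\delta/2}/\ell$. Its amplitude is smooth at scale $\ell$. Repeated integration by parts makes the covariance smaller than every power of $1/n$. The average $\bar Q_j$ over $\xi\in\Xi$ therefore satisfies
$$E|\bar Q_j|^2\le C\Lambda^2/b.$$

Now switch on each of the $J$ perturbations independently with probability $\pi$, and write $E_\pi$ for the resulting expectation. By (13),
$$\frac d{d\pi}E_\pi\Phi=\sum_j\big(E_\pi[\Phi\mid j\text{ on}]-E_\pi[\Phi\mid j\text{ off}]\big)=\frac1{1-\pi}E_\pi\Big[\Phi\sum_{j\text{ off}}\bar Q_j\Big]+O(n^{-1}).$$

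Given the intensity, the $\bar Q_j$ in this sum are orthogonal. Indeed, every kernel of $\bar Q_j$ has a point in $I_j\times I_j$, and this square does not meet $X_{j'}$ for $j'\ne j$. The Cauchy–Schwarz inequality bounds the main term by $C(1-\pi)^{-1/2}(J\Lambda^2/b)^{1/2}$. Integrating over $\pi$ and using (12), we get $E_1\Phi-E_0\Phi\to0$.

### 9.5 Zone IV

Suppose that $\kappa\ge\mu$. Then $(4s+4)\kappa=1+3\mu$ and $b\le n^{-\delta/2}$. Take $J=\ell=1$ and the single frequency $\xi=1/b$. Condition (8) holds.

Let $\lambda=q+\theta f$, so that $\frac d{d\theta}E_\lambda\Phi=[\Phi_1^\lambda,f]$. By Lemma 5, it suffices to show that every closed connected kernel satisfies
$$|[\Phi_N^\lambda,h]|\lesssim\rho^2b^2(n/m)^{1/2}=(nm^3K^{-4s-4})^{1/2},\tag{14}$$
since the right side decays like a power of $n$.

Expand the differences that define $\Phi_N^\lambda$. This writes $[\Phi_N^\lambda,h]$ as a signed sum, over $S\subset\{1,\dots,N\}$, of the integrals $\int h_S\,E\Phi(\eta\cup\mathbf z_S)\,d\mathbf z_S$. Here $h_S$ is $h$ integrated over the points outside $S$.

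If a charged point is integrated out, repeated integration by parts makes $\int|h_S|$ smaller than every power of $1/n$. Otherwise $h_S$ is again a closed connected kernel, and $\int h_S$ is equally small. In that case Mecke's formula writes the integral as
$$E\Big[\Phi\sum_{\mathbf z}Y(\mathbf z)\Big],\qquad Y=h_S/\lambda^{\otimes|S|}.$$
We order the variables so that $z_1$ is charged.

*Conditional averaging.* Label the sample points and fix a tuple. Condition on the ranks, on the integer parts of all coordinates, and on all coordinates except two groups:

- the $n_x$ abscissas in the unit column of $z_1$;
- the $n_y$ ordinates in the unit row of $z_1$.

This conditioning determines $\Phi$, so we may replace $Y$ by its conditional expectation $\bar Y$.

The free coordinates range over a product of two simplices, of volume $(n_x!\,n_y!)^{-1}$. Their density is proportional to the product of $\lambda$ over the sample points. Suppose that $n_x,n_y\le\log^2n$. By (9) and $|f|\le C\rho q$, this density varies by a factor at most 2.

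Integrate first over $z_1$, which ranges over a rectangle with sides at most one. The integrand is $e^{\pm\mathrm i\xi(y_1-x_1)}$ times a function that is smooth at unit scale, because the factor $\lambda(z_1)$ cancels. One integration by parts in each coordinate gains a factor $b^2$, boundary terms included. The remaining volume is $((n_x-1)!\,(n_y-1)!)^{-1}$. Hence
$$|\bar Y|\le C\rho^2b^2n_xn_y.\tag{15}$$

*Variance.* Put $Z=\sum_{\mathbf z}\bar Y(\mathbf z)$. Call a tuple *active* if it lies within distance one, coordinatewise, of the support of $h_S$. Only active tuples contribute to $Z$. The count (10) shows that their expected number is $O(n/m)$.

Every unit row and column contains at most $\log^2n$ points, except on an event whose probability is smaller than every power of $1/n$. Since $\bar Y$ is bounded, this event can be ignored. By connectedness, each point then belongs to $\lesssim1$ active tuples.

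Deleting a point changes $\bar Y(\mathbf z)$ only if the point belongs to $\mathbf z$ or shares a unit row or column with $z_1$. So each point affects $\lesssim1$ active tuples, and each active tuple is affected by $\lesssim1$ points. Poincaré's inequality and (15) give
$$\operatorname{Var}Z\lesssim\rho^4b^4\,n/m.$$
Since $EZ=\int h_S$ is negligible and $|\Phi|\le1$, (14) follows. This proves Theorem 1. ∎

## Appendix A: Proofs of Lemmas 1–3

### A.1 Preliminaries

Fix a large constant $B$, and put $S(z')=[x'\wedge y'-Bm,\ x'\vee y'+Bm]$. For every $a$,
$$\int|S(z')|\,\mathbf 1\{a\in S(z')\}\,\lambda(z')\,dz'\le Cm^2.\tag{16}$$
Indeed, if $|x'-y'|\le m$, then $|x'-a|\le(B+1)m$, and such points have mass $O(m)$. Otherwise the segment between $x'$ and $y'$ contains one of the points $a+jm$ with $|j|\le B+1$, and (1) applies.

By (16) and the Cauchy–Schwarz inequality, every $h\in L_2(\mathbb R)$ satisfies
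$$\int\Big(\int_{S(z')}|h(x)|\,dx\Big)^2\lambda(z')\,dz'\le Cm^2\int h^2\,dx.\tag{17}$$

Only frame points discordant with $z$ contribute to $\hat y-\hat x$. By (16), their $\lambda$-mass is at most $|y-x|+Cm$. Let $\Omega$ be the event on which, throughout $[0,n]$,
$$|N(x')-N(x)-(x'-x)|\le(\log n)^2\big(1+|x'-x|^{1/2}\big),\tag{18}$$
$$|\hat y^{(j)}-\hat x^{(j)}-(y-x)|\le(\log n)^2\big(m+|y-x|\big)^{1/2}.\tag{19}$$
Here $N$ is any of $N_1$, $N_2$, $x\mapsto\hat x^{(j)}$ and $y\mapsto\hat y^{(j)}$, and all frames are included.

Bernstein's inequality at integer points, together with monotonicity, shows that $P(\Omega^c)$ is smaller than every power of $1/n$. The variables below have polynomially bounded moments, so $\Omega^c$ contributes negligibly to their expectations.

Suppose that $\phi$ vanishes for $|t|\ge B$ and that $|\partial_u^i\partial_t^k\phi|\le(n^{1/2-\delta})^i(m^{1/2}n^{-\delta})^k$ for $i+k\le r+1$. Then
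$$\sup_z|E\hat\phi(z)-\phi(z)|\le Cn^{-10}.\tag{20}$$
For $|t|>2B$, this follows from (19). For $|t|\le2B$, expand $\phi$ to order $r$.

The vector $\hat z^{(j)}-z$ is centred, and its cumulants of order $k$ are proportional to $j^{1-k}$. Its moments of orders $1,\dots,r$ are therefore polynomials in $1/j$, of degree less than $r$ and without constant term. The weights $a_j$ cancel them. The errors in $u$ and $t$ have $L_{r+1}$-norms $O(n^{-1/2})$ and $O(m^{-1/2})$, so the remainder is $O(n^{-\delta(r+1)})$. This proves (20).

### A.2 Proof of Lemma 1

The claims on the support and the mean follow from (18)–(20). Given the frame, the variance is
$$n^{-2}\int_{W'}\hat\phi^2h^2\lambda\,dz\le C\|\phi\|_\infty^2\|h\|^2/n.$$

Put $\bar h(x)=\int\mathbf 1_{W'}|h|\lambda\,dy$, so that $\int\bar h^2\,dx\le Cn\|h\|^2$. Adding a frame point $z'$ moves the estimate of $u$ by at most $1/n$. For $z\in W'$, it moves the estimate of $t$ by at most $m^{-1}\mathbf 1\{x\in S(z')\}$. The conditional mean therefore changes by at most
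$$\frac{C\|\phi\|_{C^1}}n\Big(\frac1n\int\bar h+\frac1m\int_{S(z')}\bar h\Big).$$
Poincaré's inequality and (17) finish the proof. ∎

### A.3 Proof of Lemma 2

On $\Omega$, we have $|\hat\psi_a-\psi_a|\lesssim n^{-\delta}KK_0$. Both functions vanish unless $|u-a_1|\le2/K$ and $|t-a_2|\le2/K_0$. This gives the two operator bounds.

For the last claim, put $L=n/K$ and $b=m/K_0$. Then
$$K_0\le b\le L,\qquad n\le L^2,\qquad n/K_0^2\le L.\tag{21}$$
Write $\psi=\psi_a/(KK_0)$, and let $(x_0,y_0)$ be the point $a$ in the $z$ coordinates. A derivative of $\psi$ along $(1,1)$ costs $1/L$, and a derivative in $x$ or $y$ costs $1/b$.

We have $\langle\psi_a(\hat z),G_0\rangle=\Psi/(Lb)$, where $\Psi=\int\psi(\hat z)G_0(z)\,dz$. By (20), it suffices to prove that $\operatorname{Var}\Psi\lesssim Lb^2$ for each sample of the frame. We take $j=1$; other values change only the constants.

Adding $z'$ shifts $\hat z$ by $e=(1,1)$, $(1,0)$ or $(0,1)$ on three quadrants $Q_e$ with corner $z'$. Thus
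$$\nabla_{z'}\Psi=\sum_e\int_{Q_e}\psi_e(\hat z)G_0(z)\,dz,\qquad\psi_e=\int_0^1\partial_e\psi(\cdot+\theta e)\,d\theta.$$
Put $l(z')=|S(z')\cap[x_0-4L,x_0+4L]|$. Let $\iota(z')$ be the indicator that $|x'-x_0|\le4L$ or $|y'-y_0|\le4L$.

We work on $\Omega$. Let $\hat Q_e$ be the corresponding quadrant with corner $\hat z'$. The part of $\operatorname{supp}\psi_e$ in $\hat Q_e$ is covered by squares of side $b$ as follows.

- For $e=(1,1)$, there are $O(L/b)$ squares, and $|\psi_e|\le C/L$.
- For the other two shifts, there are $O(l(z')/b)$ squares, and $|\psi_e|\le C/b$.

For the second count, $\hat Q_e$ meets the support along a length $O(\min(L,|S(z')|))$, by (19). It misses the support unless $S(z')$ meets $[x_0-3L,x_0+3L]$.

The function $G_0$ varies by $O(1/K_0)$ on the region of integration. Replacing it by a constant therefore costs $O((b+l(z'))/K_0)$.

Near $\operatorname{supp}\psi_e$, the image of Lebesgue measure on $Q_e$ has the form $(dx+\alpha_1)\otimes(dy+\alpha_2)$ on $\hat Q_e$. By (18), $|\alpha_i(E)|\lesssim1+|E|^{1/2}$ for intervals $E$. We bound the four products.

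1. The term $dx\,dy$ reduces to integrals of $\psi$ along horizontal and vertical lines at the boundary of $\hat Q_e$. It is $O(b\,\iota(z'))$.
2. For $\alpha_1\otimes\alpha_2$, integrate by parts in both variables on each square. A square contributes $\lesssim b$ times the bound on $|\psi_e|$. The total is $\lesssim1+l(z')/b\le(b+l(z'))/K_0$.
3. For $\alpha_1\otimes dy$, express $\partial_e$ through $\partial_y$ and $\partial_x+\partial_y$, and integrate in $y$. The first derivative leaves a function of $x$ with total variation $O(\iota(z'))$ on an interval of length $O(b)$. The second leaves one with total variation $O(b/L)$ on an interval of length $O(L)$. The result is $\lesssim\sqrt b\,\iota(z')+b/\sqrt L$.
4. The term $dx\otimes\alpha_2$ is treated in the same way.

Altogether,
$$|\nabla_{z'}\Psi|\lesssim b\,\iota(z')+\frac b{K_0}+\frac b{\sqrt L}+\frac{l(z')}{K_0}.$$
We have $\int\iota\lambda\le16L$, and (17) gives $\int l^2\lambda\le Cm^2L$. By (21) and Poincaré's inequality, $\operatorname{Var}\Psi\lesssim Lb^2$. ∎

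### A.4 Proof of Lemma 3

Let $\tilde z=a$. The set $\{z':\tilde z'-a\in S_i\}$ is a union of $L_i/b_i$ rectangles. Write their sides as $b_i+\alpha_j$ and $b_i+\alpha_j'$. By (18),
$$|\alpha_j|+|\alpha_j'|\lesssim\sqrt{b_i},\qquad\Big|\sum_j\alpha_j\Big|+\Big|\sum_j\alpha_j'\Big|\lesssim\sqrt{L_i}.$$
The area is therefore $L_ib_i$, with relative error $\lesssim L_i^{-1/2}+b_i^{-1}\le C\beta$. Schur's test gives $\|\mathcal B\|\le C$.

On the union of the two sets, $h$ varies by at most $C\|h\|_{C^1}/K_0$. Since $L_1\le mn^\delta$, we have $1/K_0\le\beta$. Hence $|\mathcal Bh(a)|\lesssim\beta\|h\|_{C^1}$. Only $O(nm)$ values of $a$ contribute, so the same bound holds for $\|\mathcal Bh\|$.

The corners of the rectangles lie within a distance $\lesssim\sqrt{L_i}\le b_in^{-\delta/2}$ of those of $z+S_i$. The symmetric difference is thus contained in $z+E_i$, where $E_i$ is a deterministic set of area $\lesssim n^{-\delta/2}L_ib_i$. By Young's inequality, the function $z\mapsto\mathcal Bh(\tilde z)-\Sigma h(z)$ has norm $\lesssim n^{-\delta/2}\|h\|$. The cells $\{\tilde z=a\}$ have area $\lesssim1$, so $z\mapsto\mathcal Bh(\tilde z)$ has norm $\lesssim\|\mathcal Bh\|$. This proves the third inequality.

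For the variance, let $h=G_0+2F$ and $m'=mn^\delta$, so that $L_0,L_1\le m'$. Write $\langle\mathcal BG_0,\mathcal Bh\rangle=\sum_iY_i$, where $Y_i$ collects the $a$ whose cell has its left edge in $[im',(i+1)m')$.

Multiply $Y_i$ by the indicator that (18) holds for $N_1$ and $N_2$ within distance $Cm'$ of $im'$. This changes nothing on $\Omega$. Since only differences of counts are involved, the modified $Y_i$ depends only on the Poisson points within that distance. It is therefore independent of all but boundedly many others.

On $\Omega$, each $Y_i$ has $O(mm')$ nonzero terms. The Cauchy–Schwarz inequality gives
$$\sum_iY_i^2\lesssim\frac{m'}n\beta^2\|\mathcal Bh\|^2\lesssim\frac{m'}n\beta^2(\beta+\|F\|)^2,$$
and the variance bound follows. ∎

## Appendix B: Proofs of Lemmas 4 and 5

### B.1 Proof of Lemma 4

Let $A$ and $A'$ be sets of $N$ integers. Take the margins to be uniform on $\bigcup_{a\in A}[a,a+1]$ and $\bigcup_{a\in A'}[a,a+1]$.

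Replace each copula density by its averages on the $N\times N$ grid. For large $N$, this changes the sample laws arbitrarily little in total variation. The probability that two observations share a row or column is at most $n^2/N$.

Outside that event, condition on the ranks $R$ and on the occupied sets $S\subset A$ and $S'\subset A'$. The observations are then independent and uniform in known unit squares. The conditional rejection probability $d(S,S',R)$ therefore depends neither on the copula nor on $A$ and $A'$.

Split each $2n$-subset of $\mathbb N$ into its lower half $S$ and its upper half $S'$. Colour it by the vector $(d(S,S',R))_R$, rounded down to multiples of $\alpha/4$. Ramsey's theorem gives a set of $2N$ integers all of whose $2n$-subsets have the same colour. Take its lower and upper halves as $A$ and $A'$. The common colour defines the required rank test. ∎

### B.2 Proof of Lemma 5

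*An invariance identity.* Let $v$ be smooth and supported in the interior of $I_j$, and let $\Theta_t$ be the flow of $v(x)\partial_x$. Since $\Phi$ is invariant,
$$\Phi_N^\lambda(\Theta_tz_1,\dots,\Theta_tz_N)=\Phi_N^{\lambda_t}(z_1,\dots,z_N),$$
where $\lambda_t$ is the image of $\lambda$ under $\Theta_{-t}$.

Integrate against a kernel $h$, change variables on the left, and differentiate at $t=0$. On the right, use (3) and the fact that $\lambda_t$ has derivative $\partial_x(v\lambda)$ in $L_1$. This gives
$$\Big[\Phi_N^\lambda,\sum_i\partial_{x_i}\big(v(x_i)h\big)\Big]+\big[\Phi_{N+1}^\lambda,\ h\otimes\partial_x(v\lambda)\big]=0.$$
No smoothness of $\Phi_N^\lambda$ is needed.

Let $z_1$ be charged. Take a smooth $v_0$ supported in $(-1/2,1/2)$ with $\int v_0^2=1$. Apply the identity to $v=v_0((\cdot-a)/\ell)$, with $\ell^{-1}v(x_1)h$ in place of $h$, and integrate over $a$. We obtain
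$$\Big[\Phi_N^\lambda,\sum_i\partial_{x_i}\big(V(x_i-x_1)h\big)\Big]+\Big[\Phi_{N+1}^\lambda,\ h\,\partial_{x_{N+1}}\big(V(x_{N+1}-x_1)\lambda(z_{N+1})\big)\Big]=0.\tag{22}$$
Here $V(0)=1$, $V$ is supported in $(-\ell,\ell)$, and $|V^{(k)}|\le C_k\ell^{-k}$. The same identity holds in the $y$ coordinate.

*One step.* Use a partition of unity in the differences between the coordinates of the charged points, smooth at scale $\ell$. It splits any kernel into a closed kernel and boundedly many other pieces. In each other piece, a specified charged point is at distance more than $\ell$ from all other charged points in a specified coordinate.

Consider such a piece $h$, with isolated coordinate $x_1$ say. In the first bracket of (22), the terms of the other charged points vanish. The only oscillating factor that is differentiated is that of $z_1$, and it gives $\mp\mathrm i\xi h$. All the derivatives are admissible, because of the support of $V$.

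Divide (22) by $\xi\asymp1/b$ and substitute $\lambda=q+\theta f$. This expresses $[\Phi_N^\lambda,h]$ through kernels of three kinds.

| Source | New point | Factor on the bound for $A$ |
|---|---|---|
| derivatives of $A$, $V$ or $q$ in the first bracket | none | $b/\ell$ |
| $\partial(Vq)$ in the second bracket | neutral | $b/\ell$ |
| $\theta\,\partial(Vf)$ in the second bracket | charged | $\rho$ |

By (9), the same factors apply to all admissible derivatives of $A$. A new point lies in a strip of width $2\ell$, whose $q$-mass is at most $4\ell$.

*Iteration.* The function $f^{\otimes k}$ is a sum of $2^k$ kernels with $k$ charged points. Apply the step repeatedly, and set closed kernels aside as they appear.

For each kernel, keep track of the bound on $|A|$ multiplied by the square root of the bound on the $q^{\otimes N}$-measure of its support. Initially this quantity is at most $Cn^{k/2}$. Each step multiplies it by at most
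$$C\max\big(b/\ell,\ b/\sqrt\ell,\ \rho\sqrt\ell\big)\le Cn^{-\gamma/2}.$$
After a bounded number of steps, it is $O(n^{-2})$ for every kernel not set aside. By (3) and $\lambda\asymp q$ on $X_j$, those kernels contribute $O(n^{-2})$.

No step removes a charged point, and a closed kernel has at least two. Each new charged point is joined to an existing one, which gives connectedness when $k=1$. The construction uses $\lambda$ only on $X_j$. ∎

## Appendix C: Proof of Proposition 1

For the elliptical families with correlation $\varrho$, we have $1-\tau\asymp(1-\varrho^2)^{1/2}$. For the Archimedean families with parameter $\theta$, we have $1-\tau\asymp1/\theta$. Multiplying $w$ by a factor bounded above and below only rescales $t$. We may therefore take $w=(1-\varrho^2)^{1/2}$ or $w=1/\theta$. All five densities are symmetric in $(u,v)$.

**Gaussian and Student copulas.** Let $x$ and $y$ now denote the marginal quantiles of $u$ and $v$, and let $f_1$ be the marginal density. Then
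$$wc=\frac{k(Q)}{f_1(x)f_1(y)},\qquad Q=y^2+\frac{(x-\varrho y)^2}{w^2},$$
where $k(Q)$ is proportional to $e^{-Q/2}$, or to $(1+Q/d)^{-1-d/2}$ with $d$ degrees of freedom.

When $v=u+wt$, the ratio $(x-\varrho y)/w$ is smooth in $(u,t,w)$ up to $w=0$. So the profile is smooth and positive up to $w=0$. Since $k(Q)\le k(y^2)\le Cf_1(y)$, we have $wc\le C$ for $u\in I$.

The second derivatives of $Q$ are $O(w^{-2})$, and $|\nabla Q|\le C\sqrt Q/w$. This gives the derivative bounds in the Student case. In the Gaussian case, they follow from $|\partial_xQ|\le Cw^{-1}(1+|\log wc|)^{1/2}$ for $u\in I$, and from symmetry.

For (1), write the elliptical pair as $(aS+a'T,\ aS-a'T)$. Here $(S,T)$ is spherical, $a\ge2^{-1/2}$ and $a'\le w$. Given $T$, a fixed level lies between the two coordinates only if $S$ falls in an interval of length $Cw|T|$. The marginal distribution function is Lipschitz, so the left side of (1) is at most $Cw^2\int t^2k(t^2)\,dt$. The integral is finite in the Gaussian case and for $d>1$.

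**Frank, Clayton and Gumbel copulas.** Put $\bar u=-\log u$ and $\bar v=-\log v$. The three densities are
$$\theta(1-e^{-\theta})e^{-\theta(u+v)}D^{-2},\qquad D=e^{-\theta u}+e^{-\theta v}-e^{-\theta(u+v)}-e^{-\theta},$$
$$(1+\theta)(uv)^{-\theta-1}D^{-2-1/\theta},\qquad D=u^{-\theta}+v^{-\theta}-1,$$
$$\frac{e^{-S}}{uv}\Big(\frac{\bar u\bar v}{S^2}\Big)^{\theta-1}\Big(1+\frac{\theta-1}S\Big),\qquad D=\bar u^\theta+\bar v^\theta,\quad S=D^{1/\theta}.$$

Let $A(u)$ be $e^{-\theta u}$, $u^{-\theta}$ or $\bar u^\theta$ respectively. The ratio $A(u+wt)/A(u)$ is smooth and positive up to $w=0$. Factoring $A(u)$ out of $D$ shows that the profile has the same property.

In each case $D\asymp A(u)+A(v)$. So derivatives of $\log D$ of order $k$, in variables lying in $I$, are $O(\theta^k)$. In the Gumbel case, those involving $u$ are $O(\theta^kA(u)/D)$. Since $SA(u)/D\le\bar u$, the corresponding derivatives of $S$ are $O(\theta^{k-1})$. This proves the derivative bounds of AInf.

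For $u\ge v$, the three densities are bounded respectively by
$$C\theta e^{-\theta(u-v)},\qquad\frac{1+\theta}u\,e^{-\theta(u-v)/u},\qquad\frac1u\Big(\frac{\bar u}{\bar v}\Big)^{\theta-1}\Big(1+\frac\theta{\bar v}\Big).$$
Each bound gives $wc\le C$ when $u$ or $v$ lies in $I$. Each also gives $c\le Cw^3|u-v|^{-4}$ on the whole square. For the Gumbel copula, this uses
$$(u-v)^4\le\log^4(\bar v/\bar u)\sup_{\bar u\le t\le\bar v}(te^{-t})^4\le Cu\min(1,\bar v)\log^4(\bar v/\bar u).$$

The pairs with $|U-V|\le w$ contribute at most $2w^2$ to (1). The others contribute at most $Cw^3\int_w^1t^{-2}\,dt\le Cw^2$. ∎

## References

1. Albeverio, S., Kondratiev, Yu. G. and Röckner, M. (1998). Analysis and geometry on configuration spaces. *J. Funct. Anal.* 154, 444–500.
2. Baringhaus, L. and Grübel, R. (2026). Pattern-based tests for two-dimensional copulas. arXiv:2605.13710.
3. Can, S. U., Einmahl, J. H. J. and Laeven, R. J. A. (2017). Goodness-of-fit testing for copulas: a distribution-free approach. arXiv:1710.11504.
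4. Fermanian, J.-D. (2005). Goodness-of-fit tests for copulas. *J. Multivariate Anal.* 95, 119–152.
5. Fermanian, J.-D. (2012). An overview of the goodness-of-fit test problem for copulas. arXiv:1211.4416.
6. Gayraud, G. and Tribouley, K. (2009). A test of goodness-of-fit for the copula densities. arXiv:0902.4842.
7. Genest, C., Rémillard, B. and Beaudoin, D. (2009). Goodness-of-fit tests for copulas: a review and a power study. *Insurance Math. Econom.* 44, 199–213.
8. Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. *Bernoulli* 20, 604–622.
9. Ingster, Yu. I. and Suslina, I. A. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models.* Springer.
10. Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.
11. Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process.* Cambridge University Press.
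12. Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. ACM* 32, 938–949.
13. Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *J. Amer. Statist. Assoc.* 66, 524–533.
14. Singh, S. and Póczos, B. (2017). Nonparanormal information estimation. arXiv:1702.07803.
15. Sklar, A. (1959). Fonctions de répartition à n dimensions et leurs marges. *Publ. Inst. Statist. Univ. Paris* 8, 229–231.
16. Spokoiny, V. G. (1996). Adaptive hypothesis testing using wavelets. *Ann. Statist.* 24, 2477–2498.
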